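# The Sample Price of Stepsize Acceleration in Minibatch SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Well-placed long steps accelerate gradient descent without momentum. It has been open whether this carries over to stochastic gradients, where momentum saves rounds at no cost in samples. We show that it does not carry over for free. For every predetermined schedule of stepsizes and batch sizes, saving a factor $A$ in rounds on smooth convex problems multiplies the number of samples by at least $A^{2-o(1)}$. The exponent 2 is best possible. We construct schedules that pay $A^{2+\gamma}$ for mild polynomial speedups, for any $\gamma>0$, and at most $A^3$ for every polynomial speedup short of the silver rate. Both bounds come from computing the influence of each round's noise on the final error and allocating the budget accordingly.

## I. Introduction

Distributed training consumes two resources: communication rounds and gradient samples. Consider an $L$-smooth convex objective, initial distance $R$, gradient variance $\sigma^2$ and target error $\varepsilon$, and write
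$$K=LR^2/\varepsilon,\qquad B_0=\sigma^2R^2/\varepsilon^2 .$$
Minibatch SGD needs $O(K)$ rounds and $O(K+B_0)$ samples [2], [3], and order $B_0$ samples are necessary [4]. Momentum lowers the number of rounds to $O(\sqrt K)$ with no additional samples [2].

Altschuler and Parrilo [5], [6] showed that, with exact gradients, stepsizes alone give part of this gain. Their silver schedule needs $O(K^{\nu_*})$ rounds, where $\nu_*=\log_{1+\sqrt2}2\approx0.7864$. They left the extension to noisy gradients open. The natural hope is that large batches around the long steps would preserve both the speedup and the sample bound.

We settle this question using an idea of Cui, Su, Zhou and Liu [1] from compressed federated learning. They weight each round's compression error by its influence on final accuracy, which is determined by the learning rates. They then minimize the weighted sum under a total budget. We show that such weights also give *lower* bounds on the error. Their allocation problem then limits every possible batch schedule.

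With long steps, influence compounds. Noise changes a later gradient, a long step magnifies that change, and another long step can magnify it again. We prove that no schedule avoids this: using $K/A$ rounds requires $A^{2-o(1)}B_0$ samples. In particular, SGD with $O(B_0)$ samples needs $\Omega(K)$ rounds, which a constant stepsize already achieves.

Sec. II reviews earlier work and Sec. III gives the model. Sec. IV bounds the influence weights, and Sec. V solves the allocation problem. Sec. VI concludes. The longer proofs are in the appendices.

## II. Related Works

### A. Stepsize Acceleration

Grimmer, Shu and Wang [7] and Zhang and Jiang [8] build fast schedules by joining two shorter ones with a long step. Our Lemma 3 is a noisy version, with slack, of the join for $s$-composable schedules in [7].

For exact gradients, Ma and Chen [9] proved a lower bound on stepsize acceleration. Ye and Liu [10] and Jeong and Hong [11] then showed that the silver rate is almost optimal and sharp, respectively. Fitting a chain of Huber-type terms to selected long steps is, as far as we know, also an approach of that line of work, and we claim no novelty for it. Our proofs do not use these results.

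### B. Noise and Budget Allocation

Agarwal, Goel and Zhang [12] proved stability of fractal schedules on quadratics. Vernimmen and Glineur [13] found by computer-aided analysis that long steps are sensitive to relative gradient errors. Bai, Zeng and Zhou [14] studied a two-step stochastic silver schedule. Besides [1], precision is allocated across iterations of a given method in [15], [16]. We know of no earlier tradeoff between rounds and samples that covers all stepsize and batch schedules.

## III. Background and System Model

### A. Minibatch SGD

The objective $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, with a minimizer $x^*$ satisfying $\|x_0-x^*\|\le R$. An oracle call at $x$ returns an unbiased estimate of $\nabla f(x)$ with variance at most $\sigma^2$. Its law may depend on $x$, and each call uses fresh randomness. Round $t=0,\dots,n-1$ averages $b_t\ge1$ calls and updates
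$$x_{t+1}=x_t-\frac{h_t}{L}\big(\nabla f(x_t)+\xi_t\big),\qquad J_t:=\mathbb E\|\xi_t\|^2\le\frac{\sigma^2}{b_t}.$$
The output is a convex combination $\bar x=\sum_{u=0}^n\pi_ux_u$.

### B. Plans with Batch Adaptation

A *plan* fixes $n$, the stepsizes $h_t>0$, the batch sizes and $\pi$ in advance. It may depend on $L,R,\sigma$ and $\varepsilon$. Its error $\mathrm{Err}$ is the supremum of $\mathbb Ef(\bar x)-f(x^*)$ over all dimensions, objectives, starting points and oracles. By rescaling, we take $L=1$ from now on.

| Notation | Meaning |
|---|---|
| $B=\sum_tb_t$ | total number of samples |
| $q_t=\sum_{u>t}\pi_u$ | output weight after round $t$, with $q_{-1}=1$ |
| $H=\sum_tq_th_t$ | effective total stepsize |
| $G(s,t)=\sum_{s<u<t}h_u$ | total stepsize strictly between rounds $s$ and $t$ |

## IV. Convergence Analysis under Gradient Noise

### A. With Arbitrary Stepsizes

Fix $c\in(0,1)$ and $\ell\ge1$. Call $s<t$ a *link* if $ch_t\ge\ell+G(s,t)$. For $s=n-1,\dots,-1$, define
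$$V_s=\max\Big\{q_s,\ \max_{\text{links }(s,t)}\frac{W_t}{\ell+G(s,t)}\Big\},\qquad W_t=c\,h_tV_t.\tag{1}$$
Put $v=V_{-1}\ge1$. We call $W_t$ the *influence* of round $t$.

**Theorem 1.** *For every $c\in(0,1)$ there are $\ell$ and $C$ such that every plan satisfies*
$$\mathrm{Err}\ \ge\ \frac{1}{C(H+10)}\Big(v^2R^2+\sum_tW_t^2\,\frac{\sigma^2}{b_t}\Big).$$

Appendix A builds a convex function that carries a perturbation along a chain of links with almost no loss.

**Theorem 2.** *There is $C=C(c,\ell)$ such that every plan satisfies*
$$\sum_tW_t\ \ge\ \frac HC\Big(\frac{H}{vn}\Big)^{c}.$$

The proof, in Appendix B, uses a potential that runs backward in time.

**Remark.** For short steps, $W_t=cq_th_t$, so the influence is set by the round's own stepsize, as in [1]. Theorem 2 shows that a large average stepsize forces a total influence much larger than $H$, unless $v$ is large. A large $v$ is itself penalized in Theorem 1.

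### B. With Designed Stepsizes

Call $(\nu,\tau)\in(0,1)\times(0,\infty)$ *feasible* if the following holds. For every $\theta\in[0,1]$, with $\varphi=(1-\theta)\nu+\theta\tau$, there are $\lambda,\mu\in(0,1)$ such that
$$\lambda+\mu+\lambda\mu=1,\qquad \lambda^{\theta+\varphi}+\mu^{\varphi}<1.\tag{2}$$

**Theorem 3.** *If $(\nu,\tau)$ is feasible, there is $C$ with the following property. For every $K\ge1$ there are $n\le CK^\nu$ stepsizes and weights $U_t>0$ with $\sum_tU_t\le CK^{1+\tau}$ such that, for all batch sizes,*
$$\mathbb Ef(x_n)-f(x^*)\le\frac1{2K}\Big(R^2+\sum_tU_t^2J_t\Big).$$

Appendix C joins schedules recursively, choosing each split to balance rounds against influence.

## V. Optimal Batch Adaptation

### A. Allocation Framework

Theorems 1 and 3 lead to the allocation problem of [1], with samples in place of bits:
$$\mathbb P:\quad\min_{b_t>0}\ \sum_t\frac{w_t^2}{b_t}\quad\text{s.t.}\quad\sum_tb_t\le B.$$
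By Cauchy–Schwarz, its value is $(\sum_tw_t)^2/B$, with $b_t$ proportional to $w_t$. This gives our main result.

**Theorem 4.** *Let $0<\gamma<1$.*

1. *There is $C_\gamma$ such that, if $K\ge C_\gamma$, every plan with $\mathrm{Err}\le\varepsilon$ satisfies*
$$B\ge C_\gamma^{-1}\,(K/n)^{2-\gamma}\,B_0 .$$
2. *For every $\nu<1$ sufficiently close to 1 and every $K\ge1$, some plan has $\mathrm{Err}\le\varepsilon$, $n=O(K^\nu)$ and $B\le n+O(K^{(2+\gamma)(1-\nu)}B_0)$.*
3. *For every $\nu\in(\nu_*,1)$, the same holds with 3 in place of $2+\gamma$.*

*The implied constants depend only on $\nu$ and $\gamma$.*

*Proof.* For part 1, take $c=1-\gamma/2$, and let $\gtrsim$ hide constants depending on $\gamma$. Theorem 1 gives $H+10\gtrsim v^2K$. For large $K$, this implies $H\ge10$ and $H/v\gtrsim K$. Theorem 2 then gives $\sum_tW_t\gtrsim H(K/n)^c$. By Theorem 1 and the value of $\mathbb P$,
$$\varepsilon\gtrsim\frac{\sigma^2(\sum_tW_t)^2}{BH}\gtrsim\frac{\sigma^2K}{B}\Big(\frac Kn\Big)^{2c}.$$
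Since $\sigma^2K/\varepsilon=B_0$, part 1 follows.

For a feasible pair, use Theorem 3 with $b_t=\lceil\sigma^2U_t\sum_sU_s/R^2\rceil$, or $b_t=1$ if $\sigma=0$. Then $\sum_tU_t^2J_t\le R^2$. Hence $\mathrm{Err}\le\varepsilon$ and $B\le n+O(K^{2\tau}B_0)$. The two case studies below supply the pairs needed for parts 2 and 3. ∎

### B. Case Studies

As $\lambda\to0$ in (2), we have $\mu^\varphi=1-2\varphi\lambda+o(\lambda)$. So (2) can always be met when $\theta+\varphi>1$.

*1) Mild acceleration.* Let $\tau=(1+\gamma/2)(1-\nu)$ and $\theta_0=1/(2+\gamma/2)$. Then $\theta+\varphi>1$ for $\theta>\theta_0$. Since $2(1-\theta_0)>1$, we can fix a small $\lambda$ with $\lambda+\mu^{1-\theta_0}<1$. For $\theta\le\theta_0$,
$$\lambda^{\theta+\varphi}+\mu^\varphi\le\lambda^\nu+\mu^{(1-\theta_0)\nu},$$
which is below 1 when $\nu$ is close to 1.

*2) Acceleration up to the silver rate.* Let $\nu>\nu_*$ and $\tau=\frac32(1-\nu)$. Then $\theta+\varphi>1$ for $\theta>0.4$. Also $\varphi=0.6$ at $\theta=0.4$, and $\varphi>0.693$ at $\theta=0.2$. The sum in (2) is convex in $\theta$, so it suffices to check endpoints.

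- On $[0,0.2]$, take $\lambda=\mu=\sqrt2-1$. The endpoint values are $2(\sqrt2-1)^\nu<1$ and less than $0.999$.
- On $[0.2,0.4]$, take $(\lambda,\mu)=(1/5,2/3)$. The endpoint values are less than $0.993$ and $0.985$.

### C. Comparison of Rounds and Samples

The table omits constants and the one sample per round that every method uses.

| Method | Rounds | Samples |
|---|---|---|
| SGD, constant stepsize [2], [3] | $K$ | $B_0$ |
| SGD with momentum [2] | $\sqrt K$ | $B_0$ |
| Any plan | $K/A$ | at least $A^{2-\gamma}B_0$ |
| Our plans, $A=K^{1-\nu}$, $\nu$ near 1 | $K/A$ | $A^{2+\gamma}B_0$ |
| Our plans, $A=K^{1-\nu}$, $\nu>\nu_*$ | $K/A$ | $A^3B_0$ |

Part 1 rules out every guarantee of the form $O(LR^2/n^{1+\delta}+\sigma R/\sqrt B)$ with $\delta>0$, even with additional logarithmic factors.

Batch adaptation is essential for our schedules. Each contains a step of order $K$, and by Theorem 1 that round needs $\Omega(B_0)$ samples. Equal batches would therefore cost $\Omega(nB_0)$.

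## VI. Conclusion

Stepsizes cannot replace momentum in sample-optimal stochastic optimization. Saving a factor $A$ in rounds costs a factor $A^{2-o(1)}$ in samples, and no larger exponent holds in general.

For a fixed $\nu\in(\nu_*,1)$, we only place the exponent between 2 and 3. The lower bound uses noise that depends on the query point. It does not cover random, negative or gradient-dependent stepsizes.

## Appendix A: Proof of Theorem 1

Symbols introduced in an appendix are local to it. For $a\ge0$, let
$$\phi_a(u)=\int_0^u\min\{a,s_+/20\}\,ds.$$
This function is convex, nonnegative and $\frac1{20}$-smooth. It vanishes for $u\le0$, has slope $a$ for $u\ge20a$, and satisfies $\phi_a(u)\ge au-10a^2$.

The first lemma rotates a displacement into a new coordinate, whatever the stepsizes are.

**Lemma 1.** *Let $0<\eta<1/10$. There are $\beta\in(0,1)$, $S\ge1$ and a convex, 1-smooth, 1-Lipschitz function $\Psi:\mathbb R^2\to[0,\infty)$ with these properties.*

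- *We have $\partial_y\Psi\ge0\ge\partial_z\Psi$, and $\Psi(y,z)=0$ when $z\ge Sy_+$.*
- *Suppose $y_0\ge1$, $z_0=0$ and, for some $k_u\ge0$,*
$$y_{u+1}\ge y_u-k_u\big(\partial_y\Psi(y_u,z_u)+\beta\big),\qquad z_{u+1}\ge z_u-k_u\big(\partial_z\Psi(y_u,z_u)+\beta\big).$$
*Then $z_u\ge0$ and $y_u\ge\eta$ until $z_u$ first exceeds $1-2\eta$.*

*Proof.* Let $N=\lceil4/\eta^2\rceil$, $s_j=j\eta/4$ and $S=s_N$. Let $\chi(0)=0$ and $\chi'(u)=\min\{1,4u_+/\eta\}$. Define
$$\Psi(y,z)=\sum_{j=1}^N\zeta^j\chi(s_jy-z),$$
where $\zeta>0$ is small enough that $\Psi$ is 1-smooth and 1-Lipschitz and $\zeta NS\le\eta/4$. The first property is immediate. Put $\beta=\zeta^N\eta^2/8$.

On $[0,1-2\eta]$, the function $Q(z)=\sqrt{1-(z+\eta)^2}$ is concave with values in $[\eta,1]$. We show inductively that $z\ge0$ and $y\ge Q(z)$.

At such a point, put $m=-Q'(z)=(z+\eta)/Q\le1/\eta$. The interval $[(z+\eta/4)/Q,\ (z+\eta/2)/Q]$ contains some $s_j$. Then $\chi'(s_jy-z)=1$, and $m-s_i\ge\eta/2$ for all $i\le j$. Hence $-\partial_z\Psi\ge\zeta^N\ge\beta$, and
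$$-m\,\partial_z\Psi-\partial_y\Psi=\sum_i\zeta^i\chi'(s_iy-z)(m-s_i)\ge\zeta^j(\eta/2-\zeta NS)\ge(1+m)\beta .$$
So the next step decreases neither $z$ nor $y+mz$. By concavity, $y\ge Q(z)$ persists as long as $z\le1-2\eta$. ∎

**Lemma 2.** *For each $c\in(0,1)$ there is $\ell$ with the following property. Given a plan, $s\in\{-1,\dots,n-1\}$ and $D_0>0$, there is a convex 1-smooth $f\ge0$ with $f(0)=0$ such that the run with $x_u=0$ for $u\le s$, $x_{s+1}=D_0e_1$, and exact gradients afterwards satisfies*
$$f(\bar x)\ge\frac{V_s^2D_0^2}{144(H+10)}.$$

*Proof.* Unrolling (1) gives $s=t_0<\dots<t_r$, with $r\ge0$ and consecutive indices forming links, such that
$$V_s=q_{t_r}\prod_{i=1}^r\frac{c\,h_{t_i}}{\ell+G(t_{i-1},t_i)}.$$

**Constants.** Choose $\eta<1/10$ and an integer $m$ with $(1-5\eta)6^{-1/m}\ge c$. Take $\beta,S,\Psi$ from Lemma 1. Set $\kappa=\sqrt{\beta/3}$, $\tau_j=20(3/\beta)^{m-j}$ for $1\le j\le m$, and
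$$\ell=\max\Big\{\frac{6\tau_1}{\kappa\beta},\ \frac{21S}{\kappa\eta},\ \frac{\tau_1}{(1-c)\beta}\Big\}.$$

An *escape* at time $t$, of size $D$ and resistance $F$, consists of a unit vector $k$ and a number $\theta\ge0$ with
$$\langle k,x_u\rangle\le\theta\ \ (u\le t),\qquad \langle k,x_{t+1}\rangle\ge\theta+D,\qquad \langle k,\nabla f\rangle\le F\ \text{ everywhere}.$$
The function $f=0$ has an escape at $t_0$ of size $D_0$ and resistance 0. We extend $f$ one link at a time.

**Terms used in every link.** Consider link $i$, from $t$ to $t'$. Write $h=h_{t'}$, $G=G(t,t')$ and $\tau=\tau_j$, where $j\equiv i\pmod m$. Assume an escape at $t$ of size $D$ and resistance at most $\beta D/(3\tau)$.

Introduce new coordinates $w,z$. Put $y=\langle k,x\rangle-\kappa w-\theta$ and $b=D/(\kappa\ell)$. Add to $f$ the terms
$$\frac{D^2}{\tau}\Psi\Big(\frac yD,\frac zD\Big)+\phi_b(y),$$
together with a *wall* of slope $a$, specified below. All new terms have zero gradient at $x_u$ for $u\le t$. So the run is unchanged through $x_{t+1}$, where $y\ge D$ and $z=0$. We use two facts.

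(a) The coordinate $w$ never decreases. If $y\ge20b$ at $x_{t'}$, then step $t'$ increases $w$ by at least $\kappa bh=hD/\ell$.

(b) Suppose $a\le a_1:=\beta D/\tau$ and $y<20b$ at $x_{t'}$. Then $z$ exceeds $(1-2\eta)D$ at some iterate up to $x_{t'}$, and is nonnegative before that.

To prove (b), apply Lemma 1 to $(y/D,z/D)$ with $k_u=h_u/\tau$. In units of $D/\tau$, the additional downward force on $y$ is at most $\kappa^2+2b\tau/D+\beta/3\le\beta$. The additional downward force on $z$ is at most $a\tau/D\le\beta$. The conclusion follows because $20b<\eta D$.

Only the wall can lower $z$, and it does so by at most $ah_u$ in step $u$.

**Ordinary link ($j<m$ and $i<r$).** The wall is $\phi_a(z-\eta D)$. We claim that some $a\ge0$ gives an escape at $t'$ of resistance at most $D/\tau$ and size
$$D'=(1-5\eta)\frac{hD}{\ell+G}.$$

If some $a$ makes $y\ge20b$ at $x_{t'}$, then (a) gives such an escape in direction $e_w$, with resistance 0. So assume $y<20b$ at $x_{t'}$ for every $a$.

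Let $Z(a)$ be the value of $z$ at $x_{t'}$, and let $a_0=(1-3\eta)D/(\ell+G)\le a_1$. By (b),
$$Z(a_0)\ge(1-2\eta)D-a_0G\ge\eta D+20a_0.$$
The function $Z$ is continuous, and it is constant for large $a$, when the cap on the wall's slope is never reached. So some $a\ge a_0$ satisfies $Z(a)=\eta D+20a$. Fix this $a$.

At $x_{t'}$ we have $z\ge\eta D>20Sb>Sy$, so the $\Psi$ term has zero gradient. Step $t'$ therefore moves $z$ to $\eta D-(h-20)a$. Let $z_{\min}\le0$ be the least value of $z$ through $x_{t'}$. We obtain an escape in direction $-e_z$, with resistance $D/\tau$ and size
$$(h-20)a-\eta D+z_{\min}.$$
Recall that $\ell+G\le ch$. There are two cases.

- If $a\le a_1$, then (b) gives $z_{\min}\ge-(a-a_0)G$. The size is at least $(h-20)a_0-\eta D\ge ha_0-2\eta D\ge D'$.
- If $a>a_1$, use $z_{\min}\ge-aG$. The size is at least $(1-c)ha_1-\eta D\ge hD/\ell-\eta D\ge D'$.

This proves the claim. Since $D'\ge D$, the resistance is at most $D'/\tau_j=\beta D'/(3\tau_{j+1})$, as the next link requires.

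**Reset link ($j=m$ or $i=r$).** Introduce another coordinate $z'$. The wall is $\phi_a(z-z')$, with $a=D/(4(\ell+G))\le a_1$.

If $y\ge20b$ at $x_{t'}$, then step $t'$ increases $w$ by at least $ha$. Otherwise, (b) gives $z-z'\ge(1-2\eta)D-2aG\ge20a$ at $x_{t'}$, and step $t'$ increases $z'$ by $ha$. No term lowers $w$ or $z'$. Thus $(e_w+e_{z'})/\sqrt2$ gives an escape of resistance 0 and size $hD/(6(\ell+G))$.

The link's terms give this push at step $t'$ even if additional forces lower $w$ and $z'$. Such forces only increase $y$ and $z-z'$.

**Last term.** There are at most $r/m+1$ reset links. So the final size $D_r$ satisfies $q_{t_r}D_r\ge V_sD_0/6$.

Let $k$ be the final direction, and add $\phi_a(\langle k,x\rangle)$ to $f$. The other terms never lower $\langle k,x\rangle$, and they raise it by at least $D_r$ at step $t_r$. If $r=0$, the initial displacement does this. Hence $\langle k,\bar x\rangle\ge q_{t_r}D_r-aH$, and
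$$f(\bar x)\ge a\,q_{t_r}D_r-a^2(H+10).$$
Maximizing over $a$ gives the stated bound.

Finally, each term is $\frac1{10}$-smooth and each coordinate occurs in at most six terms. So $f$ is 1-smooth. ∎

**Proof of Theorem 1.** Take the direct sum of the following functions on separate blocks of coordinates.

- The function of Lemma 2 for $s=-1$, started with $D_0=R/\sqrt2$.
- For each round $t$, the function of Lemma 2 for $s=t$ and $D_0=h_t\sigma/\sqrt{b_t}$, started at 0. These blocks are omitted if $\sigma=0$.
- A clock $\epsilon u^2/2$, started at $u=R/\sqrt2$, where $0<\epsilon<\min\{1,1/\max_th_t\}$.

The sum is convex and 1-smooth, and the starting point is at distance $R$ from the minimizer 0. The clock takes distinct deterministic values in the $n$ rounds.

When the clock has its round-$t$ value, the oracle adds noise to the first coordinate of block $t$. The noise equals each of $\pm\sigma\sqrt{b_t}$ with probability $1/(2b_t)$, and is zero otherwise. At all other points the oracle is exact. It is unbiased with variance at most $\sigma^2$.

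In round $t$, the batch mean of the noise equals $-\sigma/\sqrt{b_t}$ with probability at least $\frac12(1-1/b_t)^{b_t-1}\ge\frac16$. On this event, block $t$ follows the run of Lemma 2. All blocks are nonnegative, so summing their expectations proves the theorem. ∎

## Appendix B: Proof of Theorem 2

Let $\theta=1/(1+c)$. For $x\ge0$, define
$$P_s(x)=\max\Big\{\frac{W_t}{\ell+G(s,t)+x}:\ t>s,\ \ \ell+G(s,t)+x\le ch_t\Big\},$$
with $\max\emptyset=0$. Then $P_s$ is nonincreasing and $V_s=\max\{q_s,P_s(0)\}$. Put
$$\Phi_s=\int_0^\infty\big(\max\{P_s(x),v\}^\theta-v^\theta\big)\,dx .$$
Both $\Phi_{n-1}$ and $\Phi_{-1}$ are zero.

Fix $s\ge0$ and let $M=\max\{V_s,v\}$. To obtain $P_{s-1}$, shift $P_s$ by $h_s$, and then take the maximum with $W_s/(\ell+x)$ on the range $\ell+x\le ch_s$.

The shift lowers the potential by at most $h_s(M^\theta-v^\theta)$, and the shifted function is at most $M$. Wherever $W_s/(\ell+x)>M$, the range condition holds automatically. So taking the maximum raises the potential by at least
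$$\int_\ell^\infty\big((W_s/u)^\theta-M^\theta\big)_+du\ \ge\ \frac{\theta}{1-\theta}W_sM^{\theta-1}-\frac{\ell^{1-\theta}}{1-\theta}W_s^\theta .$$
Since $\theta/(1-\theta)=1/c$, we obtain
$$\Phi_{s-1}-\Phi_s+\frac{\ell^{1-\theta}}{1-\theta}W_s^\theta\ \ge\ h_s\big(V_sM^{\theta-1}-M^\theta+v^\theta\big)\ \ge\ h_sq_sv^{\theta-1}.$$
For the last inequality, the bracket equals $v^\theta$ if $V_s\ge v$, and $V_sv^{\theta-1}$ otherwise.

Summing over $s$ gives $\sum_sW_s^\theta\ge(1-\theta)(\ell v)^{\theta-1}H$. By Hölder's inequality, $\sum_sW_s\ge n^{-c}(\sum_sW_s^\theta)^{1+c}$, which proves the theorem. ∎

## Appendix C: Proof of Theorem 3

A *block* is a sequence of consecutive steps. Its *length* $H$ is the sum of its stepsizes. For a block run from $y$ to $v$, write $g_t=\nabla f(x_t)$ and
$$S=\sum_t\big[2h_t(f(x_t)-f(v))-h_t^2\|g_t\|^2\big].$$
The block *has weights* $\omega_t\ge0$ if, from every square-integrable start determined by the past,
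$$\mathbb ES\ge H^2\Big(\mathbb E\|\nabla f(v)\|^2-\sum_t\omega_t^2J_t\Big).\tag{3}$$
Its total weight is $T=\sum_t\omega_t$.

Expanding $\|x_{t+1}-z\|^2$ and using convexity gives, for every square-integrable random $z$,
$$\mathbb E\big[S+2H(f(v)-f(z))\big]\le\mathbb E\Big[\|y-z\|^2-\|v-z\|^2+2\sum_th_t\langle\xi_t,z\rangle\Big]+\sum_th_t^2J_t.\tag{4}$$

**Lemma 3.** *A single step $h\le1$ has weight $\sqrt2$. Suppose $\lambda,\mu>0$ and $\lambda+\mu<1<\lambda+\mu+\lambda\mu$. Join a block of length $\lambda H$ and total weight $T_1$, a step $h=(1-\lambda-\mu)H$, and a block of length $\mu H$ and total weight $T_2$. The result has total weight at most $\lambda T_1+T_2+C_{\lambda,\mu}$.*

*Proof.* For a single step, convexity and smoothness give
$$f(x_0)-f(x_1)\ge h\langle g_1,g_0+\xi_0\rangle+\tfrac h2\|g_0-g_1\|^2.$$
Thus $S\ge h^2(\|g_1\|^2+2\langle g_1,\xi_0\rangle)$. Comparing $g_1$ with $\nabla f(x_0-hg_0)$ shows that $\mathbb E\langle g_1,\xi_0\rangle\ge-J_0$. This gives (3).

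For the join, let $H_1=\lambda H$ and $H_2=\mu H$. Let the two blocks end at $u$ and $v$. Put
$$a=\nabla f(u),\qquad\Delta=f(u)-f(v),\qquad d=v-u+ha.$$
Let $Z=\sum h_t\xi_t$ and $N=\mathbb E\|Z\|^2=\sum h_t^2J_t$, both summed over the middle step and the second block. Then $\mathbb E\langle Z,a\rangle=0$, and
$$S=S_1+S_2+2(H_1+h)\Delta-h^2\|a\|^2.$$

Apply (4) to the second block with $z=u$ and with $z=v$, and use convexity at $u$. This gives
$$2H_2\,\mathbb E\Delta\ge\mathbb E\big[S_2+\|d\|^2-2h\langle a,d\rangle\big]-N,\tag{5}$$
$$\mathbb E\|d\|^2\ge\mathbb E\big[S_2-2\langle Z,d+H_2a\rangle\big]-N,\tag{6}$$
$$\Delta\le h\|a\|^2-\langle a,d\rangle.\tag{7}$$

Set $e=(H_1+h)/H_2$, $r=h/H_2$, and
$$\delta=\frac{e(e-2r-er)}{1+r},\qquad\beta=\frac{e^2+\delta}2,\qquad\alpha=e+\beta .$$
Since $e-2r-er=(\lambda+\mu+\lambda\mu-1)/\mu^2$, we have $0<\delta<e^2$, and so $\delta<\alpha$. Direct expansion gives
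$$\beta-r\alpha=\delta,\qquad r^2+2r\beta=(e-r)^2-\delta,\qquad1+2\alpha-\delta=(1+e)^2.$$

Write $2(H_1+h)\Delta=(\alpha-\beta)\,2H_2\Delta$. Use (5) on the $\alpha$ part and (7) on the $\beta$ part:
$$\mathbb ES\ge\mathbb E\big[S_1-H_1^2\|a\|^2+(1+\alpha)S_2+(\alpha-\delta)\|d\|^2+\delta\|d+H_2a\|^2\big]-\alpha N .$$
Now apply (6) and complete the square in $d+H_2a$:
$$\mathbb ES\ge\mathbb E\big[S_1-H_1^2\|a\|^2\big]+(1+e)^2\,\mathbb ES_2-C_{\lambda,\mu}^2N,\qquad C_{\lambda,\mu}^2=2\alpha+\alpha^2/\delta .$$

Finally use (3) for both blocks, noting that $(1+e)H_2=H$. The weights of the first block are multiplied by $\lambda$. Each later weight increases by at most $C_{\lambda,\mu}h_t/H$. ∎

**Choosing the splits.** Increase each $\lambda$ in (2) slightly. By compactness of $[0,1]$, there are $\epsilon>0$ and a finite set of pairs allowed in Lemma 3 such that, for each $\theta$, one pair satisfies $\lambda^{\theta+\varphi}+\mu^\varphi\le1-2\epsilon$.

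For $a,b,H>0$ and $0<\kappa\le1$, define
$$M(a,b,H)=\big((aH^\nu)^\kappa+(bH^\tau)^\kappa\big)^{1/\kappa},\qquad\theta=(bH^\tau/M)^\kappa .$$
Then
$$\frac{M(a,\lambda b,\lambda H)+M(a,b,\mu H)}{M(a,b,H)}=\big((1-\theta)\lambda^{\nu\kappa}+\theta\lambda^{(1+\tau)\kappa}\big)^{1/\kappa}+\big((1-\theta)\mu^{\nu\kappa}+\theta\mu^{\tau\kappa}\big)^{1/\kappa}.$$
As $\kappa\to0$, the right side tends to $\lambda^{\theta+\varphi}+\mu^\varphi$, uniformly in $\theta$. Fix $\kappa$ so that some pair always makes it at most $1-\epsilon$.

Let $m_0$ be the least entry of any of the pairs. We claim there is $C$ such that, for all $a,b>0$ and $H\ge m_0$, some block of length $H$ has $n$ steps and total weight $T$ with
$$an+bT\le C\,M(a,b,H).$$

For $H\le1$, use a single step. For $H>1$, choose the pair above and join the blocks obtained recursively for $(a,\lambda b,\lambda H)$ and $(a,b,\mu H)$. The recursion ends because lengths shrink geometrically. By Lemma 3,
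$$an+bT\le a+bC_{\lambda,\mu}+(1-\epsilon)CM .$$
Since $M\ge a+b$ when $H>1$, this is at most $CM$ for a large enough $C$. The claim follows.

Take $H=K$, $a=K^{-\nu}$ and $b=K^{-\tau}$. Then $M=2^{1/\kappa}$, so $n=O(K^\nu)$ and $T=O(K^\tau)$. Combining (3) with (4) at $z=x^*$ gives
$$2K\big(\mathbb Ef(x_n)-f(x^*)\big)\le R^2+\sum_t(h_t^2+K^2\omega_t^2)J_t .$$
The theorem holds with $U_t=h_t+K\omega_t$. ∎

## References

[1] L. Cui, X. Su, Y. Zhou and J. Liu, "Optimal rate adaption in federated learning with compressed communications," arXiv:2112.06694, 2021.

[2] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, 2012.

[3] O. Dekel, R. Gilad-Bachrach, O. Shamir and L. Xiao, "Optimal distributed online prediction using mini-batches," *JMLR*, 2012.

[4] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

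[5] J. Altschuler and P. Parrilo, "Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule," *J. ACM*, 2025.

[6] J. Altschuler and P. Parrilo, "Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization," *Math. Program.*, 2025.

[7] B. Grimmer, K. Shu and A. Wang, "Composing optimized stepsize schedules for gradient descent," preprint, 2024.

[8] Z. Zhang and R. Jiang, "Accelerated gradient descent by concatenation of stepsize schedules," preprint, 2024.

[9] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," arXiv:2608.10418, 2026.

[10] Y. Ye and K. Liu, "Silver rate is (almost) optimal for gradient descent," arXiv:2609.09152, 2026.

[11] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100, 2026.

[12] N. Agarwal, S. Goel and C. Zhang, "Acceleration via fractal learning rate schedules," *ICML*, 2021.

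[13] P. Vernimmen and F. Glineur, "Empirical and computer-aided robustness analysis of long-step and accelerated methods in smooth convex optimization," arXiv:2506.09730, 2025.

[14] L. Bai, Y. Zeng and B. Zhou, "Generalization of silver stepsize schedule to stochastic optimization," preprint, 2025.

[15] G. Van Dessel and F. Glineur, "Optimal inexactness schedules for tunable oracle-based methods," *Optim. Methods Softw.*, 2024.

[16] Z. Wang and M. W. Mahoney, "Where, when, and how many bits? Scaling laws for SGD with stochastic rounding," arXiv:2610.41074, 2026.
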